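\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PH}{\texttt{POLY-HOOT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hb}{\bar{H}}
\newcommand{\avg}[2]{\langle #1\rangle_{#2}}

\title{\PH{} Revisited: A Short Pathwise Proof of\\ Non-Asymptotic Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\PH{} \citep{mao2020} is a Monte-Carlo tree search algorithm for continuous state-action spaces, whose value estimate approaches a neighborhood of the optimal value at a polynomial rate. In this paper, we give a short proof of this theorem for the same algorithm, parameters and assumptions. The original proof passes polynomial tail bounds up a hierarchy of non-stationary bandits. Ours applies one concentration bound to the reward noise, and then proves one deterministic inequality by induction on the level of the search. We obtain a slightly better exponent and an explicit dependence on the depth limit of the bandit trees. An example shows that this dependence cannot be removed in general.
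\end{abstract}

\section{Introduction}

Monte-Carlo tree search (MCTS) estimates the value of a state by running a bandit algorithm at each node of a look-ahead tree. For continuous actions, \citet{mao2020} proposed \PH{}, in which each bandit is a depth-limited version of Hierarchical Optimistic Optimization (HOO) \citep{bubeck2011} with a polynomial bonus. Their main theorem bounds the bias of the estimate after $n$ simulations by $O(n^{-\zeta})+\gamma^D\varepsilon_0$. Here $\gamma$ is the discount factor, $D$ is the number of levels searched, and $\varepsilon_0$ is the error of the value oracle at the leaves.

The difficulty is that the payoffs of each bandit are produced by other bandits that are still learning. The existing proof treats these payoffs as an abstract non-stationary process with a converging mean and polynomial tails. It shows that HOO reproduces both properties, through tail bounds on visit counts and a five-part decomposition of the regret, and then iterates over the levels.

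We use the explicit form of the payoffs instead. A return equals a value, minus the suboptimality gaps of the actions taken, plus a bounded martingale difference. Only the last term needs probability. Once it is controlled, we show that on the $k$-th visit to a region of the action space, the gap is at most a multiple of the size of the region plus a negative power of $k$. By counting, the gaps at that level are then small on average over \emph{every} large set of simulations. It therefore does not matter how the bandits above choose their simulations: their bonuses cover the resulting loss.

\medskip
\noindent\textbf{Contributions.} First, we give a self-contained proof of Theorem~1 of \citet{mao2020}. It needs no theory of non-stationary bandits, no tail bounds for visit counts and no recursion on tail exponents. Second, we make explicit how the constant depends on the depth limit, and give conditions under which it is uniform. Third, we show that it is not always uniform. This last result is not used in the proof.

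\medskip
\noindent\textbf{Related Work.} The analysis of \citet{mao2020} follows that of \citet{shah2019} for finite action sets. The extension to stochastic transitions by \citet{dam2025} builds on the non-stationary bandit theorem of \citet{mao2020}, and we know of no earlier proof for \PH{} that avoids that theorem.

Several of our ingredients are known. Enlarging the bonus towards the root to cover the bias from below goes back to \citet{coquelin2007}, and \citet{auger2013} use level-dependent polynomial exploration in a backward induction. Closest in spirit are two recent analyses of other algorithms. \citet{kong2026} combine uniform martingale bounds with a gap-free analysis of polynomial bonuses for finite action sets, and \citet{tran2026} analyze search on a finite graph by an all-time noise bound followed by an induction. Our decomposition of the return is a pathwise form of the performance difference identity \citep{kakade2002}. The comparison with an optimal branch and the packing argument come from \citet{bubeck2011}, and the comparison with value iteration from \citet{shah2019}. What we add is the induction hypothesis of Theorem~\ref{thm:path}, which lets these ingredients replace the non-stationary bandit analysis.

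\medskip
\noindent\textbf{Outline.} Sections~\ref{sec:prelim} and~\ref{sec:alg} describe the model and the algorithm. Section~\ref{sec:main} states the results, and Section~\ref{sec:concl} concludes. Appendices~\ref{app:path}--\ref{app:lemmas} contain the complete proof, and Appendix~\ref{app:example} contains the example.

\section{Preliminaries}\label{sec:prelim}

\subsection{Markov Decision Processes}

The Markov decision process (MDP) has state space $S$, action space $A$ and discount factor $\gamma\in(0,1)$. Taking action $a$ in state $s$ leads deterministically to the state $s\circ a$. It yields a freshly sampled reward in $[-R_{\max},R_{\max}]$ with mean $\bar r(s,a)$. Nothing below changes if the available actions depend on the state.

Let $V^*$ be the optimal value function, and let $\hat V$ be an oracle with error $\varepsilon_0=\|\hat V-V^*\|_\infty<\infty$. Given $D\ge1$, put $V_D=\hat V$ and, for $0\le d<D$,
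\[
Q_d(s,a)=\bar r(s,a)+\gamma V_{d+1}(s\circ a),\qquad V_d(s)=\sup_{a\in A}Q_d(s,a).
\]
The Bellman operator is a $\gamma$-contraction with fixed point $V^*$, so
\begin{equation}\label{eq:vi}
\|V_d-V^*\|_\infty\le\gamma^{D-d}\varepsilon_0 .
\end{equation}

\subsection{Hierarchical Optimistic Optimization}

HOO works on an infinite binary tree of subsets of $A$, which we call \emph{cells}. The cell of depth $0$ is $A$, and each cell is the union of its two children. An HOO agent stores a finite subtree, initially just the cell of depth $0$. Every other stored cell $c$ has an index $U(c)$, specified below. With $c_1,c_2$ denoting the children of $c$, its $B$-value is
\begin{equation}\label{eq:B}
B(c)=\min\bigl\{U(c),\max\{B(c_1),B(c_2)\}\bigr\}.
\end{equation}
Cells that are not stored have $B=\infty$.

\section{Algorithm: \PH{}}\label{sec:alg}

We recall the algorithm of \citet{mao2020}. We use \emph{level} for positions in the search and \emph{depth} for positions in a tree of cells. There is one HOO agent for each pair of a level $d<D$ and a state reached at that level. The algorithm has a depth limit $\Hb\ge1$ and runs for $n$ rounds.

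\textbf{1. Simulation.} Round $t$ starts at the query state $s_{0,t}=s$. For $d=0,\dots,D-1$, the agent $(d,s_{d,t})$ selects an action $a_{d,t}$, a reward $r_{d,t}$ is drawn, and $s_{d+1,t}=s_{d,t}\circ a_{d,t}$. At the end of the round this agent receives the return
\[
Y_{d,t}=\sum_{j=d}^{D-1}\gamma^{j-d}r_{j,t}+\gamma^{D-d}\hat V(s_{D,t}).
\]
The output is $\hat V_n(s)=\frac1n\sum_{t=1}^nY_{0,t}$.

\textbf{2. Action Selection.} Starting at depth $0$, the agent repeatedly moves to the child with the larger $B$-value, going right on ties. It stops on reaching a cell that is new (not stored) or has depth $\Hb$. A new cell is stored, and an arbitrary action in it is attached to it permanently. The agent plays the action attached to the last cell. We say that the round \emph{visits} the cells of positive depth on this path. Each of them contains the action played. Cells of different agents are regarded as different.

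\textbf{3. Polynomial Bonus.} Suppose that a cell $c$ of depth $h$ at level $d$ has had $T(c)\ge1$ visits, with average return $\hat\mu(c)$. Its index is
\[
U(c)=\hat\mu(c)+\tau^{\alpha_d/\xi_d}\,T(c)^{\eta_d-1}+\nu_1\rho^h ,
\]
where $\nu_1>0$, $\rho\in(0,1)$, and $\tau$ is the agent's clock. In the pseudocode of \citet{mao2020}, $\tau$ is the round of the agent's latest update. In their analysis, it is the number of its updates so far. We cover both, since we only use that $\tau$ lies between the number of updates and $n$.

\subsection{Analysis Setup}

The limiting mean-payoff function of the agent $(d,s')$ is $Q_d(s',\cdot)$. We write $g=V_d(s')-Q_d(s',\cdot)$ for its \emph{gap function}, so that $\inf g=0$. As in \citet{mao2020}, each agent has a dissimilarity $\ell:A\times A\to[0,\infty]$ with the following properties.

\begin{assumption}\label{as:1}
Every cell of depth $h$ has $\ell$-diameter at most $\nu_1\rho^h$. For some $\nu_2>0$ and all $h$, the cells of depth $h$ contain pairwise disjoint open $\ell$-balls of radius $\nu_2\rho^h$, one in each cell.
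\end{assumption}

\begin{assumption}[Smoothness]\label{as:2}
For all $x,y\in A$, we have $g(y)\le g(x)+\max\{g(x),\ell(x,y)\}$.
\end{assumption}

Together they give
\begin{equation}\label{eq:smooth}
g(y)\le 2g(x)+\nu_1\rho^h\qquad\text{whenever $x$ and $y$ lie in one cell of depth $h$.}
\end{equation}

Let $\mathcal N(\varepsilon)$ be the largest number of disjoint open $\ell$-balls of radius $\varepsilon$ inside $\{g\le4\nu_1\varepsilon/\nu_2\}$. Fix any $d'$ larger than the near-optimality dimension $\max\{0,\limsup_{\varepsilon\to0}\ln\mathcal N(\varepsilon)/\ln(1/\varepsilon)\}$. We need this only for the agent at level $0$.

Write $b_d=1-\eta_d$. The parameters prescribed by \citet{mao2020} satisfy
\begin{equation}\label{eq:param}
\frac12\le\eta_{D-1}<1,\qquad \frac{\alpha_d}{\xi_d}=\eta_db_d,\qquad b_{d-1}=\frac{b_d}{1+d'+1/b_d},
\end{equation}
where the last identity is their recursion for $\eta_{d-1}$, rearranged. They also require $\xi_{d-1}=(\alpha_d-3)/2$ and $\alpha_0>3$, which we do not need. By~\eqref{eq:param}, the bonus equals $(\tau^{\eta_d}/T(c))^{b_d}$, and we have $b_d\le\frac12$ and $b_{d-1}\le b_d/3$.

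\section{Main Results}\label{sec:main}

\subsection{Convergence of \PH{}}

Define
\[
\zeta=\frac{b_0^2}{1+d'b_0},\qquad p=\begin{cases}6/b_1,&D\ge2,\\0,&D=1.\end{cases}
\]
Note that $\zeta\in(0,\frac12)$ and $\zeta\le1-\eta_d$ for every $d$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, let $D\ge1$, and let the parameters satisfy~\eqref{eq:param}. For each query state $s$ there are constants $C_0,C_1$, independent of $n$ and $\Hb$, with the following properties.

\quad A. If $\rho^{\Hb}<n^{\eta_0-1}$, then
\[
\bigl|\E[\hat V_n(s)]-V^*(s)\bigr|\le \frac{C_12^{p\zeta\Hb}}{n^{\zeta}}+\gamma^D\varepsilon_0 .
\]

\quad B. For every $\Hb\ge1$ and every $n\ge C_02^{p\Hb}$,
\[
\bigl|\E[\hat V_n(s)]-V^*(s)\bigr|\le C_1\bigl(n^{-\zeta}+\rho^{\Hb}\bigr)+\gamma^D\varepsilon_0 .
\]
\end{theorem}

The proof, given in Appendix~\ref{app:main}, has three steps.

\textbf{1. Gaps and noise.} The bias relative to $V_0(s)$ is the expected discounted sum of the average gaps at the $D$ levels. See~\eqref{eq:decomp} below.

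\textbf{2. Pathwise induction.} On one event on which the noise is small, Theorem~\ref{thm:path} bounds every gap in terms of a visit count.

\textbf{3. Summation.} We average these bounds over the rounds, and add the oracle error from~\eqref{eq:vi}.

\begin{remark}
Part A is Theorem~1 of \citet{mao2020}, with a larger exponent than the $b_0^2/(1+(1+d')b_0)$ supplied by their bandit theorem. Their constant also depends on $\Hb$, in an unspecified way (see their Theorem~2 and the end of their Appendix~B). This matters, because the hypothesis of Part A bounds $n$ in terms of $\Hb$. Part B is therefore the more informative statement, and we deduce Part A from it. It shows, for all admissible parameters, that accuracy $\delta+\gamma^D\varepsilon_0$ is reached with $\Hb=O(\log(1/\delta))$ and with $n$ polynomial in $1/\delta$.
\end{remark}

\subsection{A Pathwise Bound on the Gaps}

Define the gap and the noise at level $d$ in round $t$ by
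\[
\Delta_{d,t}=V_d(s_{d,t})-Q_d(s_{d,t},a_{d,t}),\qquad
W_{d,t}=\sum_{j=d}^{D-1}\gamma^{j-d}\bigl(r_{j,t}-\bar r(s_{j,t},a_{j,t})\bigr).
\]
Since $\bar r(s_{j,t},a_{j,t})=V_j(s_{j,t})-\gamma V_{j+1}(s_{j+1,t})-\Delta_{j,t}$, the return telescopes:
\begin{equation}\label{eq:decomp}
Y_{d,t}=V_d(s_{d,t})-\sum_{j=d}^{D-1}\gamma^{j-d}\Delta_{j,t}+W_{d,t}.
\end{equation}
The noise $W_{d,t}$ has mean zero given the history up to and including the choice of $a_{d,t}$. Put
\[
M=4+2\Bigl(\frac{R_{\max}}{1-\gamma}+\varepsilon_0\Bigr),\qquad \lambda_d=3^{D-d}\nu_1,\qquad K=2^{\Hb+1},\qquad L_d=2K^{d+1}n^{\eta_d}.
\]
Then $|W_{d,t}|\le M$ and, by~\eqref{eq:vi}, $0\le\Delta_{d,t}\le M$. For a nonempty set of rounds $I\subseteq[n]=\{1,\dots,n\}$, we write $\avg{\Delta_d}{I}$ and $\avg{W_d}{I}$ for the averages over $t\in I$.

\begin{theorem}\label{thm:path}
In the setting of Theorem~\ref{thm:main}, there is a constant $C_0$, independent of $n$ and $\Hb$, such that the following holds when $n\ge C_02^{p\Hb}$. With probability at least $1-2D/n$, every level $d$ has both properties below.

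\quad A. Single rounds: Whenever a round $t$ makes the $k$-th visit to a cell of depth $h$ at level $d$,
\begin{equation}\label{eq:single}
\Delta_{d,t}\le\lambda_d\rho^h\,\mathbf 1_{\{k>1\}}+M(2n^{\eta_d}/k)^{b_d}.
\end{equation}

\quad B. Sets of rounds: For every nonempty $I\subseteq[n]$,
\begin{equation}\label{eq:sets}
\avg{\Delta_d}{I}\le\lambda_d\rho^{\Hb}+2M(L_d/|I|)^{b_d}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:path}. Because~\eqref{eq:sets} holds for all sets $I$ at once, it needs no independence between levels. For the same reason, it applies when different action sequences reach the same state and share an agent.

\subsection{Dependence on the Depth Limit}

Let $\kappa=1/\log_2(1/\rho)$. Part B of Theorem~\ref{thm:main} gives a uniform constant when $\Hb$ grows slowly enough with $n$.

\begin{corollary}\label{cor}
Suppose that $D=1$ or $6\kappa<1+d'+1/b_1$. Let $\Hb$ be the least integer with $\rho^{\Hb}<n^{\eta_0-1}$. Then $|\E[\hat V_n(s)]-V^*(s)|\le Cn^{-\zeta}+\gamma^D\varepsilon_0$ for all $n$, with $C$ independent of $n$ and $\Hb$.
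\end{corollary}

\begin{proof}
Minimality gives $2^{\Hb}\le2n^{\kappa b_0}$, and the hypothesis says that $p\kappa b_0<1$. So Part B applies for all large $n$, with $\rho^{\Hb}\le n^{-\zeta}$. The finitely many other $n$ are absorbed into $C$.
\end{proof}

The hypothesis always holds if $\rho\le\frac14$. For any $\rho$, it holds once $d'$ or $D$ is large enough, or $\eta_{D-1}$ is close enough to $1$. We do not claim that it is sharp, but some hypothesis is necessary.

\begin{proposition}\label{prop}
There is an instance of the setting of Theorem~\ref{thm:main}, with $D=2$ and $\varepsilon_0=0$, in which $\hat V_n(s)\le V^*(s)-3\gamma/4$ for all large $n$ and every $\Hb$ with $\rho^{\Hb}<n^{\eta_0-1}$.
\end{proposition}

Thus Part A would be false with a constant independent of $\Hb$.

\section{Conclusions}\label{sec:concl}

We have proved the convergence theorem for \PH{} from one martingale bound and a deterministic induction. The proof shows what each feature of the algorithm is for. The depth limit bounds the number of cells, so that the lower levels learn. The polynomial bonus, which grows towards the root, covers what they lose while learning. We leave open how fast the depth limit may grow with $n$ before convergence fails.

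\appendix

\section{Proof of Theorem~\ref{thm:path}}\label{app:path}

We use Lemmas~\ref{lem:noise} and~\ref{lem:count} of Appendix~\ref{app:lemmas}, a noise bound and a counting bound.

\subsection{Choice of $C_0$}

Let $\Lambda=(2MD)^{1/b_0}$. Choose $C_0\ge(4\Lambda)^p$ so that $6\Lambda\ln n\le n^{1/4}$ for all $n\ge C_0$. If $n\ge C_02^{p\Hb}$, then
\begin{equation}\label{eq:large}
6\Lambda\ln n\le n^{\eta_d^2}\quad(0\le d<D),\qquad \Lambda L_j\le n^{\eta_d^2}\quad(0\le d<j<D).
\end{equation}
The first inequality holds because $\eta_d\ge\frac12$. The second holds because $n\ge(2\Lambda K)^p$ and
\[
\eta_d^2-\eta_j\ge b_j-2b_d\ge b_j/3\ge3^{j-2}b_1\ge(j+1)/p .
\]

\subsection{Induction}

We work on the event of Lemma~\ref{lem:noise}, and the rest of the argument is deterministic. Fix $d$, and assume~\eqref{eq:sets} at all levels $j>d$. For $d=D-1$ this assumes nothing. We prove~\eqref{eq:single} and~\eqref{eq:sets} at level $d$. Put
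\[
w(T)=\bigl(n^{\eta_d^2}/T\bigr)^{b_d},\qquad \beta=\rho^{\Hb}\sum_{j=d+1}^{D-1}\lambda_j .
\]

\textbf{1. Empirical means.} If $q\ge b_d$ and $0\le\Lambda L\le n^{\eta_d^2}$, then, since $\Lambda^{b_d}\ge2MD$,
\[
2M\min\{1,(L/T)^q\}\le2M(L/T)^{b_d}\le w(T)/D .
\]
By~\eqref{eq:large}, this applies to $(L,q)=(6\ln n,\frac12)$ and to $(L,q)=(L_j,b_j)$ for $j>d$. Let $I$ consist of the first $T$ visits to a cell of an agent $(d,s')$, and let $\hat\mu$ be their average return. Lemma~\ref{lem:noise}, the induction hypothesis and the trivial bound $M$ give
\[
|\avg{W_d}{I}|\le w(T)/D,\qquad 0\le\avg{\Delta_j}{I}\le\lambda_j\rho^{\Hb}+w(T)/D\quad(j>d).
\]
Averaging~\eqref{eq:decomp} over $I$, we obtain
\begin{equation}\label{eq:mean}
-\beta-w(T)\le\hat\mu-V_d(s')+\avg{\Delta_d}{I}\le w(T).
\end{equation}

\textbf{2. Optimism.} Let round $t$ make the $k$-th visit to a cell $c$ of depth $h$ of the agent $(d,s')$. If $k\le2n^{\eta_d}$, then~\eqref{eq:single} follows from $\Delta_{d,t}\le M$. So let $k>2n^{\eta_d}$, and consider the agent just before its selection in round $t$. We have $T(c)=k-1\ge k/2>n^{\eta_d}$, and hence $n^{\eta_d}\le\tau\le n$. The bonus of any of its cells with $T$ visits therefore satisfies
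\begin{equation}\label{eq:bonus}
w(T)\le(\tau^{\eta_d}/T)^{b_d}\le(n^{\eta_d}/T)^{b_d}.
\end{equation}

A cell on which $\inf g=0$ has a child with the same property, so there is an infinite branch of such cells. By~\eqref{eq:smooth}, $g\le\nu_1\rho^{i}$ throughout the cell of depth $i$ on this branch. The lower bounds in~\eqref{eq:mean} and~\eqref{eq:bonus} now show that every visited cell of the branch has $U\ge V_d(s')-\beta$. Applying~\eqref{eq:B} upwards from the first cell of the branch that is not stored, we see that its cell of depth $1$ has $B\ge V_d(s')-\beta$.

The agent moves first to a cell whose $B$-value is at least as large. By~\eqref{eq:B}, $B$-values do not decrease along the selected path. Hence
\[
U(c)\ge B(c)\ge V_d(s')-\beta .
\]

\textbf{3. Single rounds.} Let $I$ be the set of the $k-1$ earlier visits to $c$. Combining the last display with the upper bounds in~\eqref{eq:mean} and~\eqref{eq:bonus} gives
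\[
\avg{\Delta_d}{I}\le\beta+\nu_1\rho^h+2(2n^{\eta_d}/k)^{b_d}.
\]
The actions played in the rounds of $I$ lie in $c$, and so does $a_{d,t}$. By~\eqref{eq:smooth},
\[
\Delta_{d,t}\le2\avg{\Delta_d}{I}+\nu_1\rho^h\le2\beta+3\nu_1\rho^h+4(2n^{\eta_d}/k)^{b_d}.
\]
This proves~\eqref{eq:single}, because $h\le\Hb$, $M\ge4$ and $3\nu_1+2\sum_{j=d+1}^{D-1}\lambda_j=\lambda_d$.

\textbf{4. Sets of rounds.} An agent stores fewer than $K$ cells, each with at most one attached action. As transitions are deterministic, level $d$ has at most $K^d$ agents and at most $K^{d+1}$ stored cells. Assign to each round the last cell that it visits at level $d$. This cell is new or has depth $\Hb$, so the first term of~\eqref{eq:single} is at most $\lambda_d\rho^{\Hb}$. Averaging the second term over any nonempty $I\subseteq[n]$ by Lemma~\ref{lem:count} gives~\eqref{eq:sets}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

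In this section, constants in $O(\cdot)$ depend on neither $n$ nor $\Hb$. Taking expectations in~\eqref{eq:decomp} gives
\begin{equation}\label{eq:bias}
0\le V_0(s)-\E[\hat V_n(s)]\le\E\sum_{j=0}^{D-1}\avg{\Delta_j}{[n]}\le DM .
\end{equation}
Let $n\ge C_02^{p\Hb}$. We bound each average on the event of Theorem~\ref{thm:path}.

\subsection{Lower levels}

For $j\ge1$, we have $L_j\le n^{\eta_0}$ by~\eqref{eq:large}. So~\eqref{eq:sets} gives
\[
\avg{\Delta_j}{[n]}\le\lambda_j\rho^{\Hb}+2Mn^{-b_0b_j}=O(\rho^{\Hb}+n^{-\zeta}).
\]

\subsection{The root}

Let $H$ be the least positive integer such that $H=\Hb$ or $\rho^H\le n^{-\zeta}$. Then $\rho^H\le\rho^{\Hb}+n^{-\zeta}$ and $\rho^{-H}\le n^\zeta/\rho$. Call a cell of depth $h$ at level $0$ \emph{promising} if it contains an action with $g\le2\lambda_0\rho^h$. The cell of depth $0$ is promising.

Assign to round $t$ the first cell it visits at level $0$ that is new, or has depth $H$, or is not promising. Say that this is the $k_t$-th visit to that cell. In all three cases,~\eqref{eq:single} gives
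\[
\Delta_{0,t}\le\lambda_0\rho^H+2M(2n^{\eta_0}/k_t)^{b_0}.
\]
In the third case this is because the first term of~\eqref{eq:single} is at most $\Delta_{0,t}/2$.

The parent of an assigned cell is promising and has depth less than $H$. By Lemma~\ref{lem:pack}, the number of assigned cells is therefore $N=O(\sum_{h<H}\rho^{-hd'})=O(n^{\zeta d'})$. Lemma~\ref{lem:count} and the identity $b_0(b_0-\zeta d')=\zeta$ yield
\[
\avg{\Delta_0}{[n]}\le\lambda_0\rho^H+4M(2Nn^{-b_0})^{b_0}=O(\rho^{\Hb}+n^{-\zeta}).
\]

\subsection{Completing the proof}

The complement of the event of Theorem~\ref{thm:path} contributes at most $2D^2M/n$ to the expectation in~\eqref{eq:bias}. Hence $|V_0(s)-\E[\hat V_n(s)]|=O(\rho^{\Hb}+n^{-\zeta})$, and~\eqref{eq:vi} gives Part B.

In Part A we have $\rho^{\Hb}<n^{-b_0}\le n^{-\zeta}$. If $n\ge C_02^{p\Hb}$, the claim follows from Part B after enlarging $C_1$. Otherwise it follows from~\eqref{eq:vi} and~\eqref{eq:bias}, since then $DM\le DMC_0^\zeta\,2^{p\zeta\Hb}n^{-\zeta}$. \qed

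\section{Technical Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:noise}
With probability at least $1-2D/n$, the following holds for all $d$ and $T\ge1$. If $I$ consists of the first $T$ visits to a cell at level $d$, then $|\avg{W_d}{I}|\le M\sqrt{6\ln n/T}$.
\end{lemma}

\begin{proof}
Each round stores at most one new cell of positive depth at each level. Fix $d<D$ and $u,T\in[n]$. Let $\chi_t$ indicate that round $t$ is one of the first $T$ visits to the cell so stored at level $d$ in round $u$, with $\chi_t=0$ if there is no such cell. Then $\sum_t\chi_t\le T$, and $\chi_t$ is determined once $a_{d,t}$ is chosen.

Hoeffding's lemma states that $\E e^{\theta W}\le e^{\theta^2M^2/2}$ for all real $\theta$ if $\E W=0$ and $|W|\le M$. Applying it conditionally in each round gives $\E\exp\sum_t\chi_t(\theta W_{d,t}-\theta^2M^2/2)\le1$. So $Z=\sum_t\chi_tW_{d,t}$ satisfies $\E e^{\theta Z}\le e^{\theta^2M^2T/2}$, and Chernoff's bound gives $\mathbb P(|Z|>M\sqrt{6T\ln n})\le2n^{-3}$. Take a union bound over the $Dn^2$ triples $(d,u,T)$.
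\end{proof}

\begin{lemma}\label{lem:count}
Assign to each round $t$ of a nonempty set $I$ a cell that it visits, using at most $N$ cells in all. Suppose that round $t$ makes the $k_t$-th visit to its cell. Then $\frac1{|I|}\sum_{t\in I}k_t^{-b}\le2(N/|I|)^b$ for $0<b\le\frac12$.
\end{lemma}

\begin{proof}
Each value occurs at most $N$ times among the $k_t$, so the $i$-th smallest is at least $i/N$. The sum is thus at most $\sum_{i\le|I|}(N/i)^b\le N^b|I|^{1-b}/(1-b)$.
\end{proof}

\begin{lemma}\label{lem:pack}
Fix $\lambda>0$. At level $0$, the number of cells of depth $h$ that contain an action with $g\le\lambda\rho^h$ is $O(\rho^{-hd'})$.
\end{lemma}

\begin{proof}
Fix an integer $m\ge0$ with $\lambda\rho^m\le\nu_1$. It suffices to consider large $h$. By~\eqref{eq:smooth}, the ancestors of depth $h-m$ of these cells lie in $\{g\le3\nu_1\rho^{h-m}\}$. They contain disjoint balls of radius $\varepsilon=\nu_2\rho^{h-m}$, so there are at most $\mathcal N(\varepsilon)\le\varepsilon^{-d'}$ of them. Each has $2^m$ descendants of depth $h$.
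\end{proof}

\section{Proof of Proposition~\ref{prop}}\label{app:example}

Let $S=A=[0,1]$ and $s\circ a=a$, with deterministic reward $-a^{1/32}$. Then $V^*=0$, and we take $\hat V=0$. The cells are the closed dyadic intervals, with their midpoints as attached actions. Let $\ell(x,y)=|x-y|^{1/32}$, $\nu_1=1$ and $\rho=\nu_2=2^{-1/32}$. Every agent has $g(a)=a^{1/32}$, so both assumptions hold.

The function $\mathcal N(\varepsilon)$ is bounded, so we may take $d'=1$. Let $D=2$ and $\eta_1=\frac12$, so that $b_0=\frac18$. The further conditions of \citet{mao2020} can be met by taking $\xi_1$ large. The condition on the depth limit reads $\Hb>4\log_2n$.

Let $h_0$ be the least positive integer with $2\rho^{h_0}<(2^{1/8}-1)n^{-1/64}$. Then $h_0=\frac12\log_2n+O(1)$, so $\Hb\ge h_0+\log_{3/2}n$ for large $n$. We show by induction on $t$ that the agent at level $0$ never repeats an action.

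Suppose that it has repeated none before round $t$. Then each earlier round met a new agent at level $1$, which played $\frac34$. So each earlier action $a$ at level $0$ had return $-a^{1/32}-\gamma(3/4)^{1/32}$. In particular, the returns within a cell of depth $h$ differ by at most $\rho^h$.

Consider any selection at level $0$ up to and including round $t$. Let $c,c'$ be the children of a cell of depth $h\ge h_0$, and suppose that $T(c)\ge\max\{1,2T(c')\}$. We claim that $B(c')>B(c)$. This is clear if $c'$ is not stored. Otherwise, let $z$ be the bonus of $c$. Since $T(c)\le\tau\le n$, we have $z\ge n^{-1/64}$. The cell $c'$ and all its stored descendants have bonus at least $2^{1/8}z$ and average return at least $\hat\mu(c)-\rho^h$. Hence
\[
B(c')\ge\hat\mu(c)-\rho^h+2^{1/8}z>\hat\mu(c)+z+\rho^h\ge B(c).
\]

It follows that $T(c)\le\max\{1,2T(c')\}$ for all such siblings, also when the visits of round $t$ are counted. So if a cell of depth greater than $h_0$ has $T\ge2$ visits, its parent has at least $3T/2$. Distinct cells have distinct midpoints, so a repeated action requires two visits to a cell of depth $\Hb$. Its ancestor of depth $h_0$ would then have at least $2(3/2)^{\Hb-h_0}>n$ visits, which is impossible. This completes the induction.

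Every round therefore meets a new agent at level $1$, and every return at level $0$ is at most $-\gamma(3/4)^{1/32}\le-3\gamma/4$. \qed

\end{document}
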